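# The Minimax Regret of Online Federated Learning with Gradient Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online federated learning, $m$ clients make predictions in a convex subset of $\mathbb R^n$. Each sees one gradient of its own loss per step, and they communicate on a fixed schedule with gaps of at most $\tau$. Mitra, Hassani and Pappas bounded the collective regret over $T$ steps by $O(\sqrt{\tau T})$. We show that for convex losses that are Lipschitz in the Euclidean norm, the optimal rate is $\sqrt T+\min\{n\tau,\sqrt{\tau T}\}$, up to logarithmic factors. We (i) give a randomized algorithm, `FedOTS`, with expected regret $O(\sqrt T+n\tau\log^2T)$ against adaptive adversaries, and a similar bound in every norm; (ii) prove a nearly matching lower bound for all randomized algorithms; and (iii) show that deterministic algorithms cannot beat $\sqrt{\tau T}$, even in one dimension.**

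## I. Introduction

In federated learning (FL), clients train a common model through occasional exchanges with a server [1]. Mitra, Hassani and Pappas [2] introduced an online version with arbitrary convex losses. Their algorithm, `FedOMD`, has collective regret $O(\sqrt{\tau T})$, where $\tau$ is the longest gap between exchanges. This matches the centralized rate $O(\sqrt T)$ [3] only when the number of communication rounds is linear in $T$.

Related results suggest that the factor $\sqrt\tau$ is unavoidable. With $r$ rounds, an individual learner can be forced to suffer regret $\Omega(T/\sqrt r)$ [4]. The optimal bounds for gossip networks also multiply $\sqrt T$ by a communication factor [5]. Collective regret, however, is an average over clients, and a lower bound for one client does not apply to it.

The closest improvement we know is due to Sahu, Jawanpuria and Sharma [6]. After tuning, their bound is of order $\sqrt T+\tau^{2/3}T^{1/3}$. It assumes that the losses are smooth and that the iterates never need to be projected.

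**Contributions:** We determine the optimal collective regret without either assumption. First, we obtain regret $O(\sqrt T+n\tau\log^2T)$ with the feedback and schedule of [2]. The leading term depends neither on $\tau$ nor on the dimension. For arbitrary norms, the same holds with $n^{3/2}$ in place of $n$. Second, we show that the better of this bound and that of [2] is optimal in the Euclidean case, up to logarithms, for all $T$, $\tau$ and $n$. Third, we show that the improvement requires randomization.

## II. Setting and Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm. At each step $t\in[T]$, where $T\ge2$, client $i\in[m]$ predicts $x_{i,t}\in\mathcal X$ and then observes only $\nabla l_{i,t}(x_{i,t})$. Each $l_{i,t}$ is convex, differentiable and $L$-Lipschitz with respect to $\|\cdot\|$. With $l_t=\frac1m\sum_i l_{i,t}$, the collective regret is

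$$R_T=\frac1m\sum_{t=1}^T\sum_{i=1}^m l_t(x_{i,t})-\min_{u\in\mathcal X}\sum_{t=1}^T l_t(u).$$

The adversary may be adaptive: the losses at step $t$ can depend on the entire past, but not on the random draws of step $t$. We write $\mathbb E_{t-1}$ for expectation given the past and these losses.

We are given a continuous function $\psi$ on $\mathcal X$ that is 1-strongly convex with respect to $\|\cdot\|$, with $\max\psi-\min\psi\le D^2$. The constant $D$ of [2] qualifies, after replacing $\psi$ by its Bregman divergence from a fixed point.

**Communication constraints:** The schedule $1=t_1<\dots<t_r=T$ is fixed and public, and $\tau=\max_{k<r}(t_{k+1}-t_k)$. Messages pass only just before the predictions at the steps $t_k$. Block $k$ is $\mathcal T_k=\{t_k,\dots,t_{k+1}-1\}$, with $\mathcal T_r=\{T\}$. The schedule is *periodic* if all gaps equal $\tau$.

**Connections to related settings:** Patel et al. [7] charge each client only its own loss, and show that collaboration then does not help under gradient feedback. Here every prediction is charged the global loss, most of which the client never observes.

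**Problem:** *What is the smallest worst-case value of $\mathbb E[R_T]$?*

## III. Federated Online Tilted Sampling

Freezing a model for one block costs a quadratic function of the block's total loss. Suppose each client corrects its prediction linearly in its own observations. The average correction is then linear in everyone's observations, as in local SGD [8], and can cancel that cost. The obstacle is that a nonsmooth loss penalizes clients for disagreeing. We therefore correct the *density* from which a prediction is drawn, since expected loss is linear in the density.

Several ingredients come from earlier work. Exponential weights on estimated minorants of a convex loss is due to Bubeck, Lee and Eldan [9]. Our Gaussian surrogate is related to that of Lattimore and György [10]. We also use Gaussian smoothing of a potential [11], a scatter matrix of Maronna's type [12], a second-order correction [13], and a barycentric spanner [14].

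**Normalization:** Passing to the affine hull, we assume $\mathcal X$ has an interior point. After translating and rescaling, $L=D=1$ and $0=\psi(0)\le\psi\le1$. Then $\|x\|\le\sqrt2$ on $\mathcal X$ and $R_T\le3T$, so we may assume $T\ge\max\{n,4\}$.

Let $\chi=1$ if the norm is Euclidean, and $\chi=\sqrt n$ otherwise. By John's theorem [15], applied to the dual unit ball, there are coordinates in which

$$|g|\le\|g\|_*,\qquad \|x\|\le|x|\le\chi\|x\|,\qquad I=\sum_j\alpha_jz_jz_j^\top, \tag{1}$$

where $\|z_j\|_*=1$, $\alpha_j>0$ and $\sum_j\alpha_j=n$. Set

$$p=\lceil\log 6T\rceil,\quad K=\chi^2np,\quad \kappa=\frac1{40\sqrt p},\quad \eta=\frac1{\sqrt T},$$

$$\gamma=\min\Big\{\frac{np}{\sqrt T},\frac1{10^5\chi\tau p}\Big\},\qquad \nu=10^5\,\tau\sqrt K\,p^{3/2}.$$

We write $[y]_c$ for $y$ clipped to $[-c,c]$.

**Shared model:** Let $\mathcal U\subset\mathcal X$ consist of a $1/T$-net of $\mathcal X$ in $\|\cdot\|$ and the vertices $u_0,\dots,u_n$ of a simplex of maximum volume in $\mathcal X$. By the volume bound for nets, we can take $\log|\mathcal U|\le np$. Let $\mathcal Q$ be the set of distributions $q$ on $\mathcal U$ with $q(u_j)\ge\frac1{(n+1)T}$ for all $j$. We write $\mathbb E_q$ for averaging over $u\sim q$.

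A *score* is a pair $\theta=(g,b)$ with $g\in\mathbb R^n$ and $b:\mathcal U\to\mathbb R$. Its value at $u$ is $\theta(u)=\langle g,u\rangle+b(u)$. For a score $\Theta=(G,B)$, define

$$F(\Theta)=\min_{q\in\mathcal Q}\Big\{\mathbb E_q\Theta(u)+\frac{\psi(\mathbb E_qu)}\eta+\frac{\mathbb E_q\log(|\mathcal U|q(u))}\gamma\Big\}, \tag{2}$$

and call the minimizer $q^*(\Theta)$. Let $\Phi(G,B)=\mathbb EF(G+\xi,B)$, where $\xi\sim N(0,\nu^2I)$. At the start of a block, all clients hold the same $\Theta$ and compute

$$q=\mathbb E\,q^*(G+\xi,B),\qquad \mu=\mathbb E_qu,\qquad H=-\nabla_G^2\Phi(\Theta).$$

By a common rule, they also choose a symmetric positive definite matrix $A$ such that, with

$$v_u=u-\mu,\quad w_u=A^{-1}v_u,\quad \omega_u=K+|w_u|,\quad d_u=w_u/\omega_u,$$

we have

$$\mathbb E_q[w_ud_u^\top]=I. \tag{3}$$

Lemma 1 shows that $A$ exists. Note that $|d_u|\le1$ and $|v_u|\le3\chi$.

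**Local estimates:** Let $s_1,\dots,s_n$ be the eigenvalues of $A$, and work in a corresponding orthonormal eigenbasis. Let $\circ$ denote the entrywise product, and put

$$W_{jj'}=\frac{2s_js_{j'}}{s_j^2+s_{j'}^2},\qquad |y|_W^2=y^\top Wy.$$

The matrix $W$ is the Gram matrix of the unit vectors $x\mapsto\sqrt2s_je^{-s_j^2x}$ in $L^2(0,\infty)$. Hence $|\cdot|_W$ is a seminorm and $|y\circ z|_W\le|y||z|$. Define

$$\epsilon_u(z)=\kappa|v_u\circ z|_W\,\mathbf 1\{\kappa|v_u\circ z|_W>\chi\},$$

$$\mathcal G=\{z:\ \mu+\kappa Az\in\mathcal X,\ \ \mathbb E_q[\omega_u\epsilon_u(z)^2]\le T^{-2}\}.$$

From a sample $Z$ and a weighted gradient $\hat g$, a client forms

$$\hat b(u)=2\kappa(\hat g\circ d_u)^\top W(v_u\circ Z),\qquad \hat e(u)=\chi^2|\hat g\circ d_u|_W^2. \tag{4}$$

The first quantity estimates the curvature of the loss in the direction of $u$. The second controls the variance of that estimate.

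**Local correction:** Define a symmetric bilinear form on scores by

$$Q\big((g,b),(g',b')\big)=4g^\top Hg'+8\gamma\,\mathbb E_q[b(u)b'(u)].$$

A client whose estimated scores in the current block sum to $S=(S^g,S^b)$ computes

$$a=-\frac4\kappa A^{-1}HS^g,\qquad M=-16\gamma\,\mathbb E_q[S^b(u)w_ud_u^\top],$$

$$h(z)=\langle a,z\rangle+z^\top Mz-\operatorname{tr}M,\qquad \rho_S(z)=1+[h(z)]_{1/4}-\mathbb E_Z[h(Z)]_{1/4}. \tag{5}$$

Here and below, $\mathbb E_Z$ integrates over $Z\sim N(0,I)$ only. Thus $\rho_S\in[\frac12,\frac32]$ is a density with respect to $N(0,I)$.

**Algorithm 1** `FedOTS`

Start from $\Theta=0$. For each block $k=1,\dots,r$:

1. Each client computes $q,\mu,H,A$ from $\Theta$.
2. At each $t\in\mathcal T_k$, client $i$ does the following.
   - Let $S_{i,t}=\sum_{s\in\mathcal T_k,\,s<t}\hat\theta_{i,s}$, and draw $Z_{i,t}$ with density $\rho_{S_{i,t}}$.
   - If $Z_{i,t}\in\mathcal G$, predict $x_{i,t}=\mu+\kappa AZ_{i,t}$ and set $\hat g_{i,t}=\nabla l_{i,t}(x_{i,t})/\rho_{S_{i,t}}(Z_{i,t})$. Otherwise predict $\mu$ and set $\hat g_{i,t}=0$.
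   - Form $\hat b_{i,t}$ and $\hat e_{i,t}$ by (4), and set $\hat\theta_{i,t}=(\hat g_{i,t},\hat b_{i,t})$.
3. At the next synchronization, the server averages the clients' block sums. Dropping the index $i$ to denote client averages, everyone updates

$$\Theta\leftarrow\Theta+\Big(\sum_{t\in\mathcal T_k}\hat g_t,\ \ \Big[\sum_{t\in\mathcal T_k}\hat b_t\Big]_{4\chi\tau}-4\gamma\sum_{t\in\mathcal T_k}\hat e_t\Big). \tag{6}$$

The update after block $r$ is used only in the analysis. By (4), it suffices to upload the block sums of $\hat g$, $\hat gZ^\top$ and $\hat g\hat g^\top$. A message therefore contains $O(n^2)$ numbers, whatever the value of $\tau$.

## IV. Regret Guarantees of FedOTS

**Theorem 1.** *There is an absolute constant $C$ such that, for every $m$, every schedule and every adaptive adversary, `FedOTS` guarantees*

$$\mathbb E[R_T]\le C\,LD\big(\sqrt T+\chi\,n\,\tau\log^2T\big).$$

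*Here $\chi=1$ for the Euclidean norm and $\chi=\sqrt n$ for any other norm.*

**Discussion:** Theorem 1 of [2] gives $5LD\sqrt{\tau T}$. For fixed $n$ and $\tau=\sqrt T/\log^2T$, that bound is of order $T^{3/4}$ and the smooth-loss bound of [6] is of order $T^{2/3}$, ignoring logarithms. Ours is $O(\sqrt T)$. We also do not need the assumption in [2] that the Bregman divergence is convex in its second argument.

The improvement has costs. The guarantee is in expectation, messages contain $O(n^2)$ numbers instead of $n$, and a direct implementation takes time exponential in $n$.

## V. Lower Bounds

Both results below allow unlimited computation and messages of any size.

**Theorem 2.** *Let $m\ge2$, let $n\ge1$, and let the schedule be periodic. There is a compact convex subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^n$ with the following property. For every randomized algorithm, some fixed sequence of differentiable convex losses, 1-Lipschitz in the Euclidean norm, gives*

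$$\mathbb E[R_T]\ge c\Big(\sqrt T+\min\Big\{\frac{n\tau}{\log(mT)},\ \sqrt{\tau T}\Big\}\Big),$$

*where $c>0$ is an absolute constant.*

**Theorem 3.** *Let $m\ge2$, let $\mathcal X=[-1,1]$, and let the schedule be periodic. Every deterministic algorithm has $R_T\ge\sqrt{\tau T}/25$ on some sequence of differentiable, convex, 1-Lipschitz losses.*

**Discussion:** In the Euclidean case, run whichever of `FedOTS` and `FedOMD` has the smaller bound. By Theorem 2, this is optimal up to factors logarithmic in $mT$, so the minimax regret is

$$\widetilde\Theta\Big(LD\big(\sqrt T+\min\{n\tau,\sqrt{\tau T}\}\big)\Big).$$

Ignoring logarithms, `FedOMD` is therefore optimal when there are fewer than $n^2$ rounds. Centralized regret takes $\min\{T,n\sqrt T\}$ periodic rounds.

## VI. Analysis

We use three standard facts.

- **(F1)** If $f$ is $\lambda$-Lipschitz and $Z\sim N(0,I)$, then $\mathbb P(f(Z)>\mathbb Ef(Z)+s)\le e^{-s^2/(2\lambda^2)}$ for $s\ge0$.
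- **(F2)** A polynomial $P$ of degree $j$ in Gaussian variables satisfies $\|P\|_{L^s}\le s^{j/2}\|P\|_{L^2}$ for $s\ge2$ [16].
- **(F3)** If $\zeta\sim N(0,\sigma^2)$ and $s\ge0$, then $\mathbb E[|\zeta|\mathbf 1\{|\zeta|>s\}]\le\sigma e^{-s^2/(2\sigma^2)}$.

Moreover, martingale differences $y_j$ satisfy

$$\mathbb E\max_{x\in\mathcal X}\Big\langle\sum_jy_j,x\Big\rangle\le\Big(2\sum_j\mathbb E\|y_j\|_*^2\Big)^{1/2}. \tag{7}$$

Indeed, the conjugate $\psi^*$ is 1-smooth and $\psi^*(0)=0$. For any $\lambda>0$, the left side is thus at most $(1+\mathbb E\psi^*(\lambda\sum_jy_j))/\lambda\le1/\lambda+\frac\lambda2\sum_j\mathbb E\|y_j\|_*^2$.

Lemmas 1–5 concern a single block. We often use $K\le T^3$, $\chi^2\le T$ and $e^{-p}\le1/(6T)$. Write

$$X=\mu+\kappa AZ,\qquad \zeta_u=\kappa\langle d_u,Z\rangle,\qquad \zeta_u^\circ=\zeta_u\mathbf 1\{|\zeta_u|\le\tfrac14\},\qquad \zeta_u'=\zeta_u-\zeta_u^\circ.$$

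We first show that the sampling step is well defined and rarely leaves $\mathcal G$.

**Lemma 1.** *A matrix $A$ satisfying (3) exists. For $Z\sim N(0,I)$:*

*(a) $\mathbb E_q\omega_u\le3K$ and $\mathbb E_Z|X-\mu|^2\le1$.*

*(b) For each $u$, $\mathbb E_Z|\zeta_u'|\le T^{-50}$ and $\mathbb E_Ze^{4\epsilon_u(Z)/\chi}\le1+T^{-50}$.*

*(c) $\mathbb P(Z\notin\mathcal G)\le T^{-40}$.*

*Proof.* Let $\phi(s)=s-K\log(1+s/K)$, and minimize $\mathbb E_q\phi(|Pv_u|)-\log|\det P|$ over invertible $P$. A minimizer exists because $\phi$ grows linearly and the vectors $v_{u_j}$, which have positive mass, span $\mathbb R^n$. Replacing $P$ by $(P^\top P)^{1/2}$ makes it positive definite. Since $\phi'(s)=s/(K+s)$, stationarity gives (3) with $A=P^{-1}$.

(a) The trace of (3) gives $n=\mathbb E_q[|w_u|^2/\omega_u]\ge\mathbb E_q|w_u|-K$, which proves the first bound. Also $A^2=\mathbb E_q[v_uv_u^\top/\omega_u]$, so $\kappa^2\operatorname{tr}A^2\le9\kappa^2\chi^2/K\le1$.

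(b) The first bound follows from (F3). For the second, $Y=\kappa|v_u\circ Z|_W/\chi$ is $3\kappa$-Lipschitz in $Z$. Its mean is at most $3\kappa$, because $\mathbb E_Z|v_u\circ Z|_W^2=|v_u|^2$. By (F1), $\mathbb P(Y>s)\le e^{-70ps^2}$ for $s\ge1$. Integrating gives $\mathbb E[(e^{4Y}-1)\mathbf 1\{Y>1\}]\le2e^{4-70p}\le T^{-50}$.

(c) If $|f|\le\frac12$ on $\mathcal U$, then

$$\mu+\mathbb E_q[f(u)v_u]=\mathbb E_q[(1+f(u)-\mathbb E_qf)\,u]\in\mathcal X.$$

In particular, $\mu+Ay\in\mathcal X$ when $|y|\le\frac12$, since $Ay=\mathbb E_q[\langle d_u,y\rangle v_u]$.

By (3), $X$ is the midpoint of $\mu+\mathbb E_q[2\zeta_u^\circ v_u]$ and $\mu+2A\,\mathbb E_q[\zeta_u'w_u]$. So $X\in\mathcal X$ unless $|\mathbb E_q[\zeta_u'w_u]|>\frac14$. By Markov's inequality, this has probability at most $12KT^{-50}$.

By (b), $\mathbb E_Z\epsilon_u^2\le\chi^2T^{-50}$. Hence the second condition in $\mathcal G$ fails with probability at most $3K\chi^2T^{-48}$. The two probabilities sum to at most $T^{-40}$. ∎

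For the analysis only, extend each $l_{i,t}$ to $\mathbb R^n$ by $x\mapsto\min_{y\in\mathcal X}\{l_{i,t}(y)+\|x-y\|\}$. This extension is convex and 1-Lipschitz. Define the score $\theta_t=(g_t,b_t)$ by

$$g_t=\mathbb E_Z\nabla l_t(X),\qquad \Gamma_t=\kappa\,\mathbb E_Z[A\nabla l_t(X)Z^\top],\qquad b_t(u)=2w_u^\top\Gamma_td_u.$$

Gaussian integration by parts gives

$$\mathbb E_Z[l_t(X)Z]=\kappa Ag_t,\qquad \mathbb E_Z[l_t(X)(ZZ^\top-I)]=\Gamma_t. \tag{8}$$

In particular, $\Gamma_t$ is symmetric. The next lemma shows that the curvature term $b_t$ pays for the cost of randomizing.

**Lemma 2.** *For all $u\in\mathcal U$,*

$$\mathbb E_Zl_t(X)-l_t(u)\le\mathbb E_q\theta_t-\theta_t(u)+1/T.$$

*Proof.* Drop the index $t$. Let $\beta=l(\mu)-l(X)+\langle\nabla l(X),X-\mu\rangle\ge0$. By Jensen's inequality,

$$0\le\mathbb E_Z\beta=l(\mu)-\mathbb E_Zl(X)+\operatorname{tr}\Gamma\le\operatorname{tr}\Gamma.$$

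Convexity gives $l(u)\ge l(\mu)-\beta+\langle\nabla l(X),v_u\rangle$. Multiply this by $1+2\zeta_u^\circ$, which lies in $[\frac12,\frac32]$ and has mean one, and integrate. Since $2\mathbb E_Z[\zeta_u\langle\nabla l(X),v_u\rangle]=b(u)$, we obtain

$$\begin{aligned}l(u)&\ge l(\mu)-\tfrac32\mathbb E_Z\beta+\langle g,v_u\rangle+b(u)-6\,\mathbb E_Z|\zeta_u'|\\&\ge\mathbb E_Zl(X)-2\operatorname{tr}\Gamma+\langle g,v_u\rangle+b(u)-1/T.\end{aligned}$$

Finally, $2\operatorname{tr}\Gamma=\mathbb E_qb$ by (3). ∎

We turn to the estimates. Split $\hat b_{i,t}=\hat b^\circ_{i,t}+\hat b'_{i,t}$, where $\hat b'_{i,t}(u)=\hat b_{i,t}(u)\mathbf 1\{\epsilon_u(Z_{i,t})>0\}$.

**Lemma 3.** *Each client's estimates, and their averages over clients, satisfy*

$$\|\hat g\|_*\le2,\qquad \hat b^\circ(u)^2\le4\hat e(u)\le16\chi^2,\qquad \mathbb E_q|\hat b'|\le4/T,$$

$$\mathbb E_q[\omega_u\hat e(u)]\le4\chi^2,\qquad \mathbb E_q[\omega_u\hat b(u)^2]\le25\chi^2,\qquad \mathbb E_{t-1}e^{|\hat b'(u)|/\chi}\le1+2T^{-50}.$$

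*Moreover, each of $\|\mathbb E_{t-1}\hat g_t-g_t\|_*$, $|\mathbb E_{t-1}\hat b_t(u)-b_t(u)|$ and $|\mathbb E_{t-1}\hat b^\circ_t(u)-b_t(u)|$ is at most $T^{-10}$.*

*Proof.* By convexity, it suffices to prove the displayed bounds for one client. The bound on $\hat g$ holds because $\rho_S\ge\frac12$. Cauchy–Schwarz for $W$ gives

$$|\hat b^\circ(u)|\le2\sqrt{\hat e(u)}\le4\chi,\qquad |\hat b'(u)|\le4\epsilon_u(Z_{i,t}).$$

Since $\mathbb E_q[\omega_ud_ud_u^\top]=I$ and $W$ has unit diagonal,

$$\mathbb E_q\big[\omega_u|\hat g\circ d_u|_W^2\big]=|\hat g|^2\le4.$$

All estimates vanish outside $\mathcal G$, so $\mathbb E_q[\omega_u\hat b'(u)^2]\le16T^{-2}$. These inequalities give the first five bounds. The sixth follows from Lemma 1(b) and $\rho_S\le\frac32$.

For the conditional means, the importance weight turns the law of $Z_{i,t}$ into $N(0,I)$. Without the restriction to $\mathcal G$, the mean of $\hat g_t$ would be $g_t$, and that of $\hat b_t(u)$ would be

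$$2\sum_{j,j'}(\Gamma_t)_{jj'}(d_u)_j(w_u)_{j'}\frac{2s_{j'}^2}{s_j^2+s_{j'}^2}=b_t(u).$$

The equality holds because $(\Gamma_t)_{jj'}(d_u)_j(w_u)_{j'}$ is symmetric in $j,j'$. By Lemma 1(c) and Cauchy–Schwarz, the restriction changes these means by at most $T^{-40}$ and $6\kappa\chi T^{-20}$. Removing $\hat b_t'$ changes the latter by at most a further $2\chi T^{-50}$. ∎

The following lemma bounds the cost of freezing the shared model.

**Lemma 4.** *For every $g\in\mathbb R^n$:*

*(a) $0\le g^\top Hg\le\eta\|g\|_*^2$.*

*(b) $|A^{-1}Hg|\le6\sqrt{Kp}\,|g|/\nu$.*

*(c) If $\theta=(g,b)$ satisfies $\|g\|_*\le2\tau$ and $\gamma\max_u|b(u)|\le\frac12$, then*

$$\Phi(\Theta+\theta)\ge\Phi(\Theta)+\mathbb E_q\theta-2g^\top Hg-2\gamma\,\mathbb E_qb^2-\eta\|g\|_*^2/T.$$

*Proof.* (a) The function $F$ is concave. By strong convexity of $\psi$, its gradient $\nabla_GF=\mathbb E_{q^*}u$ is $\eta$-Lipschitz in $G$, from $\|\cdot\|_*$ to $\|\cdot\|$. Thus $\varphi(\xi)=-g^\top\nabla_G^2F(G+\xi,B)g$ lies in $[0,\eta\|g\|_*^2]$ almost everywhere, and $g^\top Hg=\mathbb E\varphi(\xi)$.

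(b) Given $\xi$, draw $U\sim q^*(G+\xi,B)$. Its marginal law is $q$. Differentiating the Gaussian density gives $A^{-1}Hg=-\mathbb E[\zeta w_U]$, where $\zeta=\langle g,\xi\rangle/\nu^2$ has standard deviation $\sigma=|g|/\nu$.

Fix $y$ with $|y|=1$. By (3), Lemma 1(a) and Cauchy–Schwarz, $\mathbb E_q|\langle y,w_u\rangle|\le\sqrt{3K}$. By maximality of the simplex, every $u\in\mathcal U$ has barycentric coordinates in $[-1,1]$. Therefore

$$|\langle y,w_u\rangle|\le\sum_j|\langle y,w_{u_j}\rangle|\le(n+1)T\sqrt{3K}.$$

Splitting at $|\zeta|=2\sigma\sqrt p$ and using (F3),

$$\mathbb E|\zeta\langle y,w_U\rangle|\le\sigma\sqrt{3K}\big(2\sqrt p+(n+1)Te^{-2p}\big)\le6\sigma\sqrt{Kp}.$$

(c) By concavity, $\Phi(\Theta+\theta)\ge\frac12\Phi(G+2g,B)+\frac12\Phi(G,B+2b)$. We bound the two terms separately.

Let $g'$ lie on the segment from $0$ to $2g$, and put $s=|g'|/\nu\le1/(3\sqrt p)$. Under the law of $\xi+g'$, the log-likelihood ratio against $\xi$ is $N(s^2/2,s^2)$. It exceeds $\log2$ with probability at most $e^{-1/(8s^2)}\le1/T$. Hence $\mathbb E\varphi(\xi+g')\le2g^\top Hg+\eta\|g\|_*^2/T$, and Taylor's theorem gives

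$$\Phi(G+2g,B)\ge\Phi(\Theta)+2\langle g,\mu\rangle-4g^\top Hg-2\eta\|g\|_*^2/T.$$

Next, fix $G'$ and let $q^*=q^*(G',B)$, which has full support. At any $q'\in\mathcal Q$, the objective in (2) exceeds its minimum by at least $\mathrm{KL}(q'\|q^*)/\gamma$. The Gibbs variational formula and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give

$$F(G',B+2b)-F(G',B)\ge-\tfrac1\gamma\log\mathbb E_{q^*}e^{-2\gamma b}\ge2\,\mathbb E_{q^*}b-4\gamma\,\mathbb E_{q^*}b^2.$$

Average over $G'=G+\xi$ and combine the two bounds. ∎

We now show that the local correction acts linearly on the global loss.

**Lemma 5.** *For every client $i$ and step $t$,*

$$\mathbb E_{t-1}l_t(x_{i,t})\le\mathbb E_Zl_t(X)-Q(\theta_t,S_{i,t})+2/T.$$

*Proof.* Let $S=S_{i,t}$. By (5) and (8),

$$\mathbb E_Z[h(Z)l_t(X)]=\kappa\langle Aa,g_t\rangle+\operatorname{tr}(M\Gamma_t)=-Q(\theta_t,S).$$

It remains to bound the effects of clipping $h$ and of predicting $\mu$ outside $\mathcal G$.

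Lemma 4(b) gives $|a|\le1920\,p\sqrt K\tau/\nu$. For any matrix $P$ with Frobenius norm $\|P\|_F=1$,

$$|\mathbb E_q[S^b(u)w_u^\top Pd_u]|\le\big(\mathbb E_q[\omega_uS^b(u)^2]\big)^{1/2}\big(\mathbb E_q[|P^\top w_u|^2/\omega_u]\big)^{1/2}\le5\chi\tau.$$

Here we used Lemma 3, the triangle inequality and (3). Thus $\|M\|_F\le80\gamma\chi\tau$, and (F2) yields

$$\|h\|_{L^{2p}}\le\sqrt{2p}\,|a|+2\sqrt2\,p\|M\|_F\le\frac{3000}{10^5}\le\frac1{4e}.$$

Consequently $\mathbb E_Z(h-[h]_{1/4})^2\le\mathbb E_Z(4h)^{2p}\le T^{-2}$.

Since $\mathbb E_Zh=0$, the quantity $\mathbb E_Z[(\rho_S-1-h)l_t(X)]$ is the covariance of $[h]_{1/4}-h$ with $l_t(X)$. By Lemma 1(a), $l_t(X)$ has variance at most one, so this covariance is at most $1/T$. Predicting $\mu$ outside $\mathcal G$ adds at most $\frac32\mathbb E_Z[\mathbf 1\{Z\notin\mathcal G\}|X-\mu|]\le1/T$. ∎

*Proof.* (**Theorem 1**) All implicit constants are absolute. At step $t$, the symbols $q$ and $Q$ refer to the block containing $t$. Let $\Theta_k$ be the shared score at the start of block $k$.

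*Step 1: reduction to scores.* Average Lemma 5 over clients. As $Q$ is bilinear, the correction becomes $Q(\theta_t,S_t)$, where $S_t=\sum_{s\in\mathcal T_k,\,s<t}\hat\theta_s$. Apply Lemma 2, and note that restricting the comparator to $\mathcal U$ costs at most one. This gives

$$\mathbb E[R_T]\le\mathbb E\sum_t\big(\mathbb E_q\theta_t-Q(\theta_t,S_t)\big)-\mathbb E\min_{u\in\mathcal U}\sum_t\theta_t(u)+O(1). \tag{9}$$

The objects $q$, $Q$ and $S_t$ are determined before step $t$. By Lemmas 3 and 4(a), we may replace $\theta_t$ by $\hat\theta_t$ in the first sum at a total cost of $O(1)$.

*Step 2: cancellation within a block.* Let $S=\sum_{t\in\mathcal T_k}\hat\theta_t$ and $V=\sum_{t\in\mathcal T_k}\hat e_t$. Then

$$\sum_{t\in\mathcal T_k}Q(\hat\theta_t,S_t)=\tfrac12Q(S,S)-\tfrac12\sum_{t\in\mathcal T_k}Q(\hat\theta_t,\hat\theta_t). \tag{10}$$

We have $\omega_u\ge K$ and $\gamma\chi^2/K\le T^{-1/2}$. Lemmas 3 and 4(a) therefore give

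$$Q(\hat\theta_t,\hat\theta_t)\le216/\sqrt T,\qquad \gamma\,\mathbb E_q\hat e_t\le4/\sqrt T. \tag{11}$$

The increment in (6) is $(S^g,b)$, with $b=[S^b]_{4\chi\tau}-4\gamma V$. Since $0\le V\le4\chi^2\tau$, the choice of $\gamma$ ensures

$$\gamma|b|\le\tfrac12,\qquad 2\gamma b^2\le4\gamma(S^b)^2+\gamma V.$$

Also $|\sum_{t\in\mathcal T_k}\hat b_t^\circ|\le4\chi\tau$, so clipping changes $S^b$ by at most $\sum_{t\in\mathcal T_k}|\hat b_t'|$. Lemma 4(c), Lemma 3 and (11) now give

$$\Phi(\Theta_{k+1})-\Phi(\Theta_k)\ge\mathbb E_qS-\tfrac12Q(S,S)-O(|\mathcal T_k|/\sqrt T).$$

Combine this with (10) and (11), and sum over blocks. The terms $Q(S,S)$ cancel, leaving

$$\sum_t\big(\mathbb E_q\hat\theta_t-Q(\hat\theta_t,S_t)\big)\le\Phi(\Theta_{r+1})-\Phi(0)+O(\sqrt T). \tag{12}$$

*Step 3: the endpoints.* By (1), $\xi$ has the law of $\nu\sum_j\sqrt{\alpha_j}N_jz_j$, with independent standard normal $N_j$. So (7) gives $\Phi(0)\ge-\nu\sqrt{2n}$.

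For the other endpoint, evaluate (2) at the mixture that gives weight $1-1/T$ to $u$ and spreads weight $1/T$ evenly over $u_0,\dots,u_n$. Since $\max_u|\Theta_{r+1}(u)|=O(\chi\tau T)$,

$$\Phi(\Theta_{r+1})\le\min_{u\in\mathcal U}\Theta_{r+1}(u)+\frac1\eta+\frac{np}\gamma+O(\chi\tau). \tag{13}$$

*Step 4: uniform estimation error.* By (6) and Lemma 3,

$$\Theta_{r+1}(u)\le\sum_t\Big(\langle\hat g_t,u\rangle+\hat b_t^\circ(u)-\gamma\hat b_t^\circ(u)^2+|\hat b_t'(u)|\Big).$$

By (7), $\mathbb E\max_u\sum_t\langle\hat g_t-\mathbb E_{t-1}\hat g_t,u\rangle=O(\sqrt T)$. Next, $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. Hence, for each $u$,

$$\mathbb E\exp\Big(\gamma\sum_t\big(\hat b_t^\circ(u)-\gamma\hat b_t^\circ(u)^2-\mathbb E_{t-1}\hat b_t^\circ(u)\big)\Big)\le1.$$

The expected maximum over $u$ of this sum is thus at most $np/\gamma$. In the same way, the exponential bound in Lemma 3 gives $\mathbb E\max_u\sum_t|\hat b_t'(u)|\le\chi(np+1)$. Using the bias bounds of Lemma 3, we conclude that

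$$\mathbb E\max_u\Big(\Theta_{r+1}(u)-\sum_t\theta_t(u)\Big)=O\Big(\sqrt T+\frac{np}\gamma+\chi np\Big). \tag{14}$$

Combining (9) and (12)–(14),

$$\mathbb E[R_T]=O\Big(\sqrt T+\frac{np}\gamma+\nu\sqrt n+\chi\tau+\chi np\Big)=O\big(\sqrt T+\chi n\tau p^2\big).$$

Undoing the normalization multiplies the bound by $LD$. ∎

The main construction for Theorem 2 shows one group of clients a profitable direction. The other group holds a penalty for moving in that direction, but cannot detect it. We hide the penalty behind a "wall" function, a device from lower bounds for parallel optimization [17]. Apart from the notation of Section II, symbols in the remaining proofs are local.

*Proof.* (**Theorem 2**) It suffices to give random losses that are independent of the algorithm's coins. Let

$$\Lambda=10\log(2mT),\qquad J=\max\Big\{1,\ \min\Big\{r-1,\Big\lfloor\Big(\frac n{420\Lambda}\Big)^2\Big\rfloor\Big\}\Big\},$$

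and let $\pi=\lfloor m/2\rfloor/m\in[\frac13,\frac12]$.

Both domains below contain $0$ and the first basis vector. Giving all clients the loss $\pm x^{(1)}$, with a fresh common sign at each step, therefore forces expected regret at least $\sqrt{T/8}$. Since $\tau(r-1)=T-1$, it remains to prove a bound of order $\tau\sqrt J$. All losses after block $J$ will be zero.

*Case 1: $J\le n$.* Take $\mathcal X=\{x\ge0:|x|\le1\}$ and two groups of $\lfloor m/2\rfloor$ clients. Any remaining client has zero loss. In block $k$, the two groups have losses $\alpha_kx^{(k)}$ and $\beta_kx^{(k)}$. The pairs $(\alpha_k,\beta_k)$ are independent and uniform on

$$\{(-\tfrac13,-\tfrac13),\ (-\tfrac13,1),\ (1,-\tfrac13)\}.$$

Given either entry, $\alpha_k+\beta_k$ has nonnegative mean. During block $k$ a client knows at most one entry, so its expected global loss is nonnegative.

Let $N$ count the blocks with $\alpha_k+\beta_k<0$. The best comparator has total loss $-\frac23\pi\tau\sqrt N$. Since $\mathbb E\sqrt N\ge\mathbb EN/\sqrt J=\sqrt J/3$, we get $\mathbb E[R_T]\ge2\tau\sqrt J/27$.

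*Case 2: $J>n$.* Let $\mathcal X$ be the unit ball, and set

$$\sigma=\frac1{3\sqrt n},\qquad \alpha=\frac1{3\sqrt J},\qquad \rho=\sqrt{\Lambda/n}.$$

Then $\alpha\le\sigma$ and $\rho^2\le\alpha/140$. Draw $u^*,\xi_1,\dots,\xi_J$ independently from $N(0,\sigma^2I)$, and define

$$o_k=\alpha u^*+\xi_k,\quad \mu_k=\mathbb E[u^*\mid o_{<k}],\quad v_k=u^*-\mu_k,\quad \theta_k=o_k-\alpha\mu_k.$$

Put $\lambda_k=(1+(k-1)\alpha^2)^{-1}$, which lies in $[0.9,1]$ for $k\le J+1$. Gaussian conditioning gives two facts.

- The pair $(v_k,\theta_k)$ is independent of $o_{<k}$. We have $v_k\sim N(0,\sigma^2\lambda_kI)$ and $\theta_k=\alpha v_k+\xi_k$. Both vectors have covariance at most $I/(8n)$, and $\mathbb E\langle\theta_k,v_k\rangle\ge\alpha/10$.
- Given $o_{\le k}$, the law of $v_k$ is $N(\alpha\lambda_{k+1}\theta_k,\ \sigma^2\lambda_{k+1}I)$.

Let $I_k=\mathbf 1\{\langle\theta_k,v_k\rangle\le0\}$. When $|\theta_k|\le1$, the second fact and $\alpha\le\sigma$ give

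$$\mathbb P(I_k=1\mid o_{\le k})\ge\mathbb P(N(0,1)\le-1)\ge\tfrac17. \tag{15}$$

*The losses.* In block $k$, write $y=x-\mu_k$ and define

$$f_k(y)=\max\Big\{0,\ \ I_k(\langle\theta_k,y\rangle-\rho^2),\ \max_{|e|\le1,\ \langle e,v_k\rangle\le\rho}\langle e,y\rangle-\rho\Big\}.$$

This function is convex, and $f_k(v_k)=0$. Let $\tilde f_k(y)$ be its average over the ball of radius $\rho^2/4$ around $y$. If $|\theta_k|\le1$, then $\tilde f_k$ is convex, differentiable and 1-Lipschitz, and $f_k\le\tilde f_k\le f_k+\rho^2/4$.

The first $\lfloor m/2\rfloor$ clients have loss $-\langle\theta_k,y\rangle/7$. The others, forming the second group, have loss $\tilde f_k(y)$. If any of the vectors $u^*,v_k,\theta_k$ has norm above one, we use zero losses throughout instead.

*The penalty stays hidden.* Let $f^0(y)=(|y|-\rho)_+$. Checking the cases $|y|\le\rho$ and $|y|>\rho$ shows that $f_k(y)=f^0(y)$ whenever $|\langle v_k,y\rangle|$ and $|\langle\theta_k,y\rangle|$ are both at most $\rho\max\{|y|,\rho\}$. Now suppose that $|v_k|,|\theta_k|\le1$ and

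$$|\langle v_k,y\rangle|\le\rho|y|/2,\qquad |\langle\theta_k,y\rangle|\le\rho|y|/2. \tag{16}$$

Then the preceding condition holds at all points within distance $\rho^2/3$ of $y$. Hence $\nabla\tilde f_k(y)=\nabla\tilde f^0(y)$, where $\tilde f^0$ is $f^0$ averaged in the same way.

Consider an *ideal run*, in which the first group always receives $-\theta_k/7$ and the second always receives $\nabla\tilde f^0(y)$. Extend the algorithm arbitrarily to feedback of norm above one. In this run, all predictions in block $k$ are functions of the coins and $o_{\le k}$. Those of the second group are functions of the coins and $o_{<k}$.

Each prediction of the second group thus violates (16) with probability at most $4e^{-n\rho^2}=4e^{-\Lambda}$. By (F1), each of $u^*,v_k,\theta_k$ has norm above one with probability at most $e^{-n}\le e^{-\Lambda}$. The union $\mathcal B$ of all these events has probability at most $T^{-8}$. Outside $\mathcal B$, the real and ideal runs coincide, by induction on $t$.

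*The regret.* For $t\in\mathcal T_k$, let $s_{i,t}=\langle\theta_k,x_{i,t}-\mu_k\rangle$ in the ideal run. Outside $\mathcal B$, using $1-\pi\ge\pi$, the difference $l_t(x_{i,t})-l_t(u^*)$ is at least

$$Y_{i,t}=\pi\Big(I_k(s_{i,t}-\rho^2)_+-\frac{s_{i,t}}7\Big)+\frac\pi7\langle\theta_k,v_k\rangle-\frac{\rho^2}4.$$

Condition on the coins and $o_{\le k}$. If $|\theta_k|\le1$, then (15) shows that the first term has conditional mean at least $-\pi\rho^2/7$.

The variables $|\theta_k|$, $|v_k|$ and $|\mu_k|$ have $L^4$ norms at most one. So $Y_{i,t}$ and its first term have $L^2$ norms at most two. Discarding an event of probability $T^{-8}$ changes their means by at most $2T^{-4}$. Since $R_T\ge-2T$ always, we obtain

$$\mathbb E[R_T]\ge\tau J\Big(\frac\alpha{210}-\frac{\rho^2}3\Big)-6T^{-3}\ge\frac{\tau\sqrt J}{1260}-6T^{-3}.$$

In this case $T>J>n\ge420$, so the right side is at least $\tau\sqrt J/2520$. ∎

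The last proof uses block-constant random signs, as in lower bounds for individual regret [4]. It adds a penalty for disagreement that the clients never observe.

*Proof.* (**Theorem 3**) Draw independent uniform signs $s_1,\dots,s_{r-1}$. In block $k<r$, give feedback $g_{j,t}=s_k/4$ to the first $\lfloor m/2\rfloor$ clients. All other feedback is zero. This determines all predictions. For $t<T$, the average feedback satisfies $\frac1{12}\le|\bar g_t|\le\frac18$.

Let $u\in\{-1,1\}$ minimize $u\sum_t\bar g_t$. For $\varepsilon>0$, let $\phi(z)=\max_{0\le s\le1}(sz-\varepsilon s^2)$. This function is convex, differentiable and 1-Lipschitz. It vanishes for $z\le0$ and is at least $z_+-\varepsilon$. Define

$$l_{j,t}(x)=g_{j,t}x+\tfrac12\phi\big(u(x_{j,t}-x)\big).$$

These losses reproduce the prescribed feedback, and hence the same predictions. They also satisfy $l_{j,t}(u)=g_{j,t}u$.

Let $\bar x_t$ be the mean prediction of all clients, and $\bar x_t'$ that of the last $\lceil m/2\rceil$ clients. The regret against $u$ at step $t$ is at least

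$$\begin{aligned}\bar g_t(\bar x_t-u)+\frac1{4m^2}\sum_{i,j}|x_{i,t}-x_{j,t}|-\varepsilon&\ge\bar g_t(\bar x_t-u)+\tfrac18|\bar x_t-\bar x_t'|-\varepsilon\\&\ge\bar g_t(\bar x_t'-u)-\varepsilon.\end{aligned}$$

Since $\bar x_t'$ is independent of the current sign, Khintchine's inequality gives

$$\mathbb E[R_T]\ge\frac\tau{12}\sqrt{\frac{r-1}2}-\varepsilon T\ge\frac{\sqrt{\tau T}}{24}-\varepsilon T.$$

Take $\varepsilon$ small, and fix a sign sequence that attains at least the mean. ∎

## VII. Conclusion

For Euclidean Lipschitz convex losses with gradient feedback, the minimax collective regret is $\sqrt T+\min\{n\tau,\sqrt{\tau T}\}$, up to logarithmic factors. Deterministic algorithms cannot improve on the order $\sqrt{\tau T}$. Open problems include attaining the optimal rate in polynomial time with $O(n)$ numbers per message, finding the optimal dimension dependence for other norms, and settling the strongly convex case.
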